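\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Lazy Online Convex Optimization:\\ $\sqrt{T}$-Regret With Gradients, or With Two Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization in dimension $d$, against an oblivious adversary, when every change of action costs one unit. The known $\sqrt{T}$-type guarantees require the player to see entire loss functions. With only a gradient at the point played, the best known rate was $T^{2/3}$. We prove that gradients suffice to obtain $O(d^{3/2}\sqrt{T}\log(dT))$, with no smoothness assumption. We also prove a $\sqrt{T}$-type guarantee for two players who observe only a noisy difference of their losses, and a $T^{1/3}$-type guarantee for strongly convex losses.
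\end{abstract}

\section{Introduction}
Online convex optimization \citep{Zin03} is a game played on a convex body $\cK\subset\R^d$. In each round $t=1,\dots,T$ a player picks $X_t\in\cK$ and suffers $f_t(X_t)$, where $f_t$ is a convex function chosen by an adversary. Her regret is
\[
R_T=\max_{x\in\cK}\E\sum_{t=1}^T\big(f_t(X_t)-f_t(x)\big)\,.
\]
A basic feature of this game is that local information is enough. Gradient descent achieves $R_T=O(\sqrt T)$ from one subgradient of $f_t$ at $X_t$, and seeing all of $f_t$ would not improve the rate.

We ask whether local information is still enough in the {\em lazy} version of the game, where the player must also keep the number of switches $N_T=|\{t\ge2: X_t\ne X_{t-1}\}|$ small. One may either impose a budget $N_T\le S$ or add $N_T$ to the regret. With full information the problem goes back to \citet{KV05} and \citet{GVW10}, and for convex losses to \citet{AHM15}. \citet{SK21} identified $\sqrt T+T/S$ as the optimal dependence on $T$ and $S$, and \citet{AKST24} obtained $\tilde O(\sqrt T+\sqrt d\,T/S)$ for all Lipschitz losses (see \citet{MI26} for dynamic regret). These strategies evaluate the losses at points that were never played. With gradients alone, the standard method is to run gradient descent on mini-batches \citep{CYLK20}. This gives $T/\sqrt S$ under a budget and $T^{2/3}$ with switching costs. To our knowledge nothing better was known, even for $d=1$.

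There were reasons to expect $T^{2/3}$ to be the truth. The usual reduction to linear losses produces losses that depend on the player's action, and against an adaptive adversary $T/\sqrt S$ is optimal \citep{CYLK20}. Partial feedback also forces the exponent $2/3$ in multi-armed bandits \citep{DDKP14,Gan26}, in combinatorial semi-bandits \citep{DT24}, and on every non-complete undirected feedback graph \citep{AMM19}. The closest work on partial feedback is that of \citet{CCCEFK26}, who determine which directed feedback graphs keep the rate $\sqrt T$. Their model has finitely many actions, and a play reveals the losses of neighboring actions. A gradient does not reveal the loss of any other action.

We show that gradients are enough: the full-information rate $\sqrt T+T/S$ can be attained up to a factor polynomial in $d$ and $\log T$. The same holds for two players who each see only their own loss, even when both pay for switching. One step of our strategy resembles an idea of \citet{BLPS20} from multi-player bandits. They make a low-switching strategy work with action-dependent feedback by letting random bits decide which observations are recorded and which are thrown away.

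\section{Model and main results}
The adversary is oblivious. Before the game it fixes convex Lipschitz functions $f_1,\dots,f_T:\cK\to[0,1]$, and the law of the feedback for each round and each possible action. Given the action, the feedback is drawn from this law independently of everything else. We write $\Lambda=\log(edT)$, and $O(\cdot)$ hides only numerical constants.

\subsection{With gradients}
In the {\em gradient model} the player observes a random vector $G_t$ whose mean is a subgradient of $f_t$ at $X_t$. We normalize by assuming $|\ip{G_t,x-x'}|\le1$ for all $x,x'\in\cK$. This holds, for example, if $\cK$ has diameter at most $1$ and $|G_t|\le1$. The loss itself is not observed.

\begin{theorem}\label{thm:grad}
In the gradient model, for every $2\le S\le T$ there is a strategy with $N_T\le S$ almost surely and
\[
R_T=O\Big(d^3\Lambda^2\,\frac TS+d^{3/2}\Lambda\sqrt T\Big)\,.
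\]
There is also a strategy with $R_T+\E N_T=O(d^{3/2}\Lambda\sqrt T)$.
\end{theorem}

Already for $d=1$, linear losses and full information, every strategy with at most $S$ switches has worst-case regret $\Omega(T/S+\sqrt T)$ \citep{SK21}. The dependence on $T$ and $S$ is therefore optimal up to logarithms. We do not claim that the dependence on $d$ is optimal.

As an example, take the newsvendor problem with censored demand \citep{HR09}, with $d$ products and a convex set of feasible stock levels. A subgradient of the cost is determined by the list of products that sold out. By Theorem \ref{thm:grad}, this list suffices for $\tilde O(\sqrt T)$ regret against arbitrary demands, with $\tilde O(\sqrt T)$ revisions of the stock levels.

The proof is in Section \ref{sec:grad}. The strategy has three parts.
\begin{enumerate}
\item Time is cut into blocks. The player begins each block at a random point of an ellipsoid contained in $\cK$.
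\item At a random time in the block she tosses a coin. On one outcome she stays, and records all the gradients of the block. On the other she moves once, guided by the last gradient, and records nothing.
\item Between blocks she moves and reshapes the ellipsoid, using only what was recorded.
\end{enumerate}
These parts address the following difficulties.
\begin{enumerate}
\item Lazy strategies such as that of \citet{GVW10} use {\em filtering}: stay put with some probability, and otherwise resample from a corrected law. The argument breaks when the next target law depends on the current sample. \citet{BLPS20} repair it by discarding observations at random, so that the estimator is independent of the slow player's action. This exact independence relies on a second player who moves freely, which we do not have. We instead use one bit both for filtering and for recording, so that the move leaves no trace in the record. The record still depends on the initial point, and we bound this dependence by the curvature of the losses.
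\item The gradients of a block of length $w$ can add up to $w$ rather than $\sqrt w$, which is why mini-batching stops at $T^{2/3}$. But gradients that add up form a trend, and the single move earns an amount proportional to the square of their sum. This pays for the variance of the record. Compensating a batched learner by occasionally exploiting trends within a batch is an idea that appears in \citet{KLR12}, for distributed experts.
\item Randomizing over an ellipsoid is costly where the losses are curved, so the ellipsoid must shrink there. The adversary can then move the optimum far outside it. We use an online Newton step with estimated curvature and restarts, as in bandit convex optimization \citep{BLE17,SRN21,LG23,FHLM24}. We analyze it with a potential that grows only linearly away from the ellipsoid. This allows an argument entirely in expectation, whose only error term is the variance that the move pays for.
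\end{enumerate}

\subsection{With two function values}
In the {\em two-player model} a common strategy chooses a point $X_t\in\cK$ for Alice and a point $X_t'\in\cK$ for Bob. The loss of the round is $\frac12(f_t(X_t)+f_t(X_t'))$, and $N_T$ counts the rounds in which either player moves. The feedback is a number $Y_t\in[-1,1]$ with mean $f_t(X_t)-f_t(X_t')$. This includes the two-point feedback of \citet{ADX10}, as well as a one-bit comparison with a linear link.

\begin{theorem}\label{thm:two}
In the two-player model, for every $2\le S\le T$ there is a strategy with $N_T\le S$ almost surely and
\[
R_T=O\Big(d^4\Lambda^2\,\frac TS+d^{2}\Lambda\sqrt T\Big)\,.
\]
There is also a strategy with $R_T+\E N_T=O(d^{2}\Lambda\sqrt T)$.
\end{theorem}

The proof is in Section \ref{sec:two}. The bounds do not depend on the Lipschitz constants. The lower bound quoted above applies here too, since for linear losses the pair can be replaced by its midpoint.

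\subsection{With one function value}
Theorem \ref{thm:two} fails for a single player. The argument is that of \citet{DDKP14}, and we check that it carries over to an interval.

\begin{proposition}
Let $\cK=[-1,1]$ and suppose that the player observes only $f_t(X_t)$. For every strategy with $N_T\le S$ there are affine losses for which $R_T=\Omega\big(T/(\sqrt{S+1}\,\Lambda^{3/2})\big)$.
\end{proposition}

\begin{proof}
Let $J=\lfloor\log_2T\rfloor+1$, $\nu=1/(20J)$ and $\epsilon=\nu/(8\sqrt{J(S+1)})$. Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{\pi(t)}+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,\nu^2)$. \citet{DDKP14} show that each $W_t$ is a sum of at most $J$ increments, and that each round lies in at most $J$ of the intervals $(\pi(t),t]$. For a uniform sign $\chi$, take $f_t(x)=\frac12+W_t+\chi\epsilon x$.

Put $O_t=W_t+\chi\epsilon X_t$, with $X_0=0$. Given $\chi$ and the past, $O_t-O_{\pi(t)}$ is Gaussian with variance $\nu^2$ and mean $\chi\epsilon(X_t-X_{\pi(t)})$. This mean is nonzero for at most $J(S+1)$ rounds. The relative entropy between the transcripts for the two signs is thus at most $8\epsilon^2J(S+1)/\nu^2=1/8$, and Pinsker's inequality gives $\E[\chi X_t]\ge-1/4$.

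Now clip $W_t$ to $[-1/4,1/4]$, so that the losses lie in $[0,1]$. This changes the game with probability at most $2Te^{-1/(32J\nu^2)}\le1/100$. Hence $\E[\chi X_t]\ge-1/2$ in the clipped game, and the expected regret against $-\chi$ is at least $\epsilon T/2$.
\end{proof}

\subsection{Open problems}
\begin{enumerate}
\item What is the right dependence on $d$? Some dependence is needed: on a fixed function with exact subgradients, $S$ switches allow $S+1$ queries, so in high dimension the oracle lower bound of \citet{WS17} gives $\Omega(T/\sqrt S)$. We do not know whether the full-information bound $\sqrt d\,T/S$ is attainable with gradients.
\item Can the logarithms be removed in fixed dimension?
\item Section \ref{sec:strong} treats strongly convex losses with switching costs. Can one obtain $\tilde O(T/S^2)$ regret from gradients under a hard budget $S\le\sqrt T$?
\end{enumerate}

\section{Proof of Theorem \ref{thm:grad}}\label{sec:grad}
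We first state three conditions on the play within a block, and a general bound that follows from them. Sections \ref{sec:ball} and \ref{sec:filter} verify the conditions in the gradient model. Sections \ref{sec:ellipsoid} to \ref{sec:summary} prove the general bound.

\subsection{Notation and block strategies}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\B$ for the unit ball. Throughout, $U$ is uniform on the unit sphere and $V$ is uniform in $\B$, independently. For a convex Lipschitz function $\phi$ whose domain contains $\B$, set
\[
g(\phi)=\E\,\nabla\phi(V)\,,\qquad H(\phi)=\E\big[\nabla\phi(V)V^\top\big]\,,\qquad h(\phi)=\tr H(\phi)\,.
\]
These quantities are linear in $\phi$. The last two vanish on affine functions and measure curvature.

Both models are invariant under invertible affine maps, so by John's theorem we assume $\B\subset\cK\subset d\,\B$. For $1\le n\le T$ we use $n$ blocks of length $w=\lceil T/n\rceil$. Rounds after $T$ have zero loss and zero feedback.

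At the beginning of a block we are given an ellipsoid $\mu+A\B\subset\cK$, and we describe points by their {\em local coordinates} $z=A^{-1}(x-\mu)$. Numbering the rounds of the block from $1$ to $w$, we set
\[
\phi_t(z)=f_t(\mu+Az)\,,\qquad \phi=\frac1w\sum_{t=1}^w\phi_t\,.
\]
We write $g,H,h$ for the quantities attached to $\phi$, and $g_t,h_t$ for those attached to $\phi_t$. Expectations within a block are conditional on the earlier blocks. Since the adversary is oblivious, the $\phi_t$ are then deterministic.

A {\em block strategy} plays inside the ellipsoid, switches at most once, and outputs a {\em record} $(\hat g,Z)\in\R^d\times\R^d$. Let $\hat H=\frac12(\hat gZ^\top+Z\hat g^\top)$, and let $L$ be the expected loss of the strategy averaged over the rounds of the block. For a parameter $\kappa\in(0,1]$ we require
\begin{gather}
|Z|\le1\quad\text{and}\quad\kappa|\hat g|^2\le1\,,\label{eq:bounded}\\
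\E\,\hat g=g\quad\text{and}\quad\E\,\hat H=H\,,\label{eq:unbiased}\\
L\le\E\,\phi(V)+\tfrac32h-\kappa\,\E|\hat g|^2+\tfrac1w\,.\label{eq:pays}
\end{gather}
The negative term in \eqref{eq:pays} says that the block pays for the second moment of its own record. Set
\[
\rho=\frac1{4000\,d\Lambda}\,,\qquad \Gamma=\frac1{\kappa\rho^2}\,.
\]

\begin{theorem}\label{thm:general}
Suppose that a block strategy satisfies \eqref{eq:bounded}, \eqref{eq:unbiased} and \eqref{eq:pays} for every ellipsoid contained in $\cK$. Then the ellipsoids can be chosen so that $N_T\le2n$ and $R_T\le6\Gamma w+n+1$.
\end{theorem}

\subsection{Averaging over a ball}\label{sec:ball}
The following lemma collects what we need from convexity. Part (c) says that curvature seen inside the ball lifts the function at a linear rate outside it, at every distance.

\begin{lemma}\label{lem:ball}
Let $\phi$ be convex and Lipschitz on a convex set containing $\B$, and let $g,H,h$ be attached to $\phi$.
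\begin{enumerate}
\item[(a)] One has $g=d\,\E[\phi(U)U]$ and $H=d\,\E[\phi(U)UU^\top]-\E\phi(V)\,I$. In particular $\E\phi(U)=\E\phi(V)+h/d$.
\item[(b)] The matrix $H$ is symmetric and positive semidefinite.
\item[(c)] For every $z$ in the domain, $\phi(z)\ge\E\phi(V)+\ip{g,z}+|Hz|-2h$.
\item[(d)] If $\phi$ is $1$-Lipschitz on $\B$, then $\E|\nabla\phi(V)|^2\le|g|^2+4dh$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As in \citet{FKM05}, the divergence theorem gives $\E\nabla\psi(V)=d\,\E[\psi(U)U]$ for every Lipschitz $\psi$. Apply it to $\phi$ and to the functions $z\mapsto z_j\phi(z)$, and take the trace for the last claim.

(b) Symmetry follows from (a). For a unit vector $\theta$ we have $\theta^\top H\theta=\E[\partial_\theta\phi(V)\ip{\theta,V}]$. Condition on the chord parallel to $\theta$ that contains $V$. Then $\ip{\theta,V}$ is centered and $\partial_\theta\phi(V)$ is a nondecreasing function of it, so the expectation is nonnegative.

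(c) Let $\delta(V)=\phi(0)-\phi(V)+\ip{\nabla\phi(V),V}$. By convexity $\delta(V)\ge0$, and
\[
\phi(z)\ge\phi(0)-\delta(V)+\ip{\nabla\phi(V),z}\,.
\]
For $|\theta|\le1$ the weight $1+\ip{\theta,V}$ lies in $[0,2]$ and has mean one. Multiplying by it and taking expectations gives
\[
\phi(z)\ge\phi(0)-2\,\E\delta(V)+\ip{g,z}+\ip{H\theta,z}\,.
\]
Since $\E\delta(V)=\phi(0)-\E\phi(V)+h$ and $\phi(0)\le\E\phi(V)$, we have $\phi(0)-2\E\delta(V)\ge\E\phi(V)-2h$. Now maximize over $\theta$.

(d) Let $s$ be a subgradient at $0$, and let $\psi(z)=\phi(z)-\phi(0)-\ip{s,z}$. This function is convex, nonnegative and $2$-Lipschitz on $\B$. Therefore
\[
\E|\nabla\phi(V)|^2-|g|^2\le\E|\nabla\phi(V)-s|^2\le2\,\E|\nabla\psi(V)|\,.
\]
The total variation of a nonnegative convex function on a segment is at most the sum of its values at the endpoints. Integrating over the chords parallel to a unit vector $\theta$ gives
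\[
\E|\partial_\theta\psi(V)|\le d\,\E\big[\psi(U)\,|\ip{\theta,U}|\big]\,.
\]
Averaging over a uniform $\theta$ gives $\E|\nabla\psi(V)|\le d\,\E\psi(U)$. Finally, by (a) and $\E\delta(V)\ge0$,
\[
\E\psi(U)=h/d+\E\phi(V)-\phi(0)\le h/d+h\le2h\,.
\]
\end{proof}

\subsection{Filtering and recording}\label{sec:filter}
In local coordinates the feedback is $\gamma_t=A^\top G_t$. Since $\mu+A\B\subset\cK$, the normalization gives $|\gamma_t|\le1$. At almost every $z\in\B$ the mean feedback is $\nabla\phi_t(z)$, so each $\phi_t$ is $1$-Lipschitz on $\B$. The block strategy is Algorithm \ref{alg:block}. The function in its last line is a probability density because $|\gamma_\tau|\le1$ and $\E U=0$.

\begin{algorithm}[ht]
\caption{One block in the gradient model}\label{alg:block}
\begin{algorithmic}[1]
\State Draw independently $V$, a uniform time $\tau\in\{1,\dots,w\}$, and a fair bit $\xi$. Set $Z=V$.
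\State Play $V$ in rounds $1,\dots,\tau$.
\State If $\xi=1$, stay at $V$ until the end of the block and record $\hat g=\frac2w\sum_{t=1}^w\gamma_t$.
\State If $\xi=0$, record $\hat g=0$. Draw a point of the unit sphere with density $u\mapsto1-\ip{\gamma_\tau,u}$ with respect to the uniform law, and play it in rounds $\tau+1,\dots,w$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
Algorithm \ref{alg:block} satisfies \eqref{eq:bounded}, \eqref{eq:unbiased} and \eqref{eq:pays} with $\kappa=1/(8d)$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:bounded} follows from $|\hat g|\le2$. The bit is independent of $V$, and nothing is recorded when the player moves. Hence $\E[\hat g\mid V]=\nabla\phi(V)$, which gives \eqref{eq:unbiased} since $H$ is symmetric.

Given $V$ and $\xi=1$, the $\gamma_t$ are independent and have norm at most one. With Lemma \ref{lem:ball}(d) this gives
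\begin{equation}\label{eq:second}
\E|\hat g|^2\le2\,\E|\nabla\phi(V)|^2+\frac2w\le2|g|^2+8dh+\frac2w\,.
\end{equation}

We turn to the loss in round $t$. Given $\xi=1$ or $\tau\ge t$, the action is uniform in $\B$. Given $\xi=0$ and $\tau=s<t$, it lies on the sphere and has density $1-\ip{g_s,u}$, because the density is affine in $\gamma_s$ and $\E\gamma_s=g_s$. By Lemma \ref{lem:ball}(a), the expected loss in this case is
\[
\E\phi_t(U)-\ip{g_s,\E[\phi_t(U)U]}=\E\phi_t(V)+\frac{h_t-\ip{g_s,g_t}}d\,.
\]
Each event $\{\xi=0,\tau=s\}$ has probability $1/(2w)$. We also have $h_t\ge0$ and
\[
2\sum_{s<t}\ip{g_s,g_t}=w^2|g|^2-\sum_t|g_t|^2\ge w^2|g|^2-w\,.
\]
It follows that
\[
L=\E\phi(V)+\frac1{2dw^2}\sum_{s<t}\big(h_t-\ip{g_s,g_t}\big)\le\E\phi(V)+\frac h2-\frac{|g|^2}{4d}+\frac1{4dw}\,.
\]
By \eqref{eq:second} we have $|g|^2/(4d)\ge\kappa\E|\hat g|^2-h-1/(4dw)$, and \eqref{eq:pays} follows.
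\end{proof}

\subsection{Moving the ellipsoid}\label{sec:ellipsoid}
We now prove Theorem \ref{thm:general}. A {\em state} consists of a center $\mu\in\R^d$ and a quadratic function
\[
D(x)=m+(x-c)^\top M(x-c)\,,\qquad M\succ0\,.
\]
Its ellipsoid is $\mu+A\B$ with $A=\rho M^{-1/2}$. For a point $x$ we write
\[
y=M^{1/2}(x-\mu)=\rho z\,,\qquad v=M^{1/2}(\mu-c)\,,\qquad\text{so that}\quad D(x)=m+|y+v|^2\,.
\]
The {\em initial state} is $\mu=0$ and $D(x)=\rho^2|x|^2$, and its ellipsoid is $\B$. The function $D$ will accumulate curvature estimates at the places where they were measured. Thus $|v|$ and $m$ indicate how far the center has traveled from those places. We call a state
\begin{align*}
\text{\em regular}\quad&\text{if}\quad |v|\le1\,,\quad|m|\le\tfrac12\,,\quad\|M\|\le(3dT)^2\,,\\
\text{\em admissible}\quad&\text{if}\quad |v|\le2\,,\quad|m|\le\tfrac34\,,\quad\|M\|\le2(3dT)^2\,.
\end{align*}

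Let $\alpha=\kappa\rho/17$. Given a record $(\hat g,Z)$, put $b=\alpha\hat g$ and $Q=\alpha\hat H/4$. A {\em step} replaces the state by
\begin{equation}\label{eq:step}
\mu'=\mu-M^{-1/2}(I+Q)^{-1}b\,,\qquad D'(x)=D(x)+y^\top Qy\,.
\end{equation}
In particular $M'=M^{1/2}(I+Q)M^{1/2}$. Under \eqref{eq:bounded} we have
\begin{equation}\label{eq:small}
|b|\le\tfrac18\,,\qquad\|Q\|\le\|Q\|_F\le\tfrac14|b|\,,
\end{equation}
so the step is well defined. An {\em update} is a step followed by a {\em restart}, that is, a return to the initial state, if the new state is not regular.

The full strategy is Algorithm \ref{alg:full}. It keeps the ellipsoid inside $\cK$ by artificial updates, which use no rounds of the game. We call them {\em cuts}, after the shallow cuts of the ellipsoid method \citep{GLS88}. The vector $a$ below is obtained by separating $\cK$ from a point of the ellipsoid that lies outside it.

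\begin{algorithm}[ht]
\caption{The full strategy}\label{alg:full}
\begin{algorithmic}[1]
\State Start from the initial state.
\For{each block}
\While{$\mu+A\B\not\subset\cK$}
\State Find a unit vector $a$ with $\ip{a,A^{-1}(x-\mu)}\le1$ for all $x\in\cK$.
\State Update with the record $(a,a)$. \Comment{Cut}
\EndWhile
\State Run the block strategy on $\mu+A\B$, and update with its record.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Controlling the potential}\label{sec:potential}
Write $m_-=\max(-m,0)$. For an admissible state and a point $x$, define
\begin{align*}
\Psi(x)&=\tfrac12\big(|y|^2-D(x)\big)+4\big(\sqrt{1+D(x)}-1\big)+40\,m_-^2\,,\\
\Phi(x)&=\Psi(x)-16\rho\log\det(M/\rho^2)\,.
\end{align*}
The usual potential for a Newton step is $|y|^2/2$. A curvature update increases it by a quadratic function of $y$, whereas Lemma \ref{lem:ball}(c) only supports linear growth. This is why we subtract $D/2$ and add a square root in its place. The term in $m_-$ is needed because $Q$ is positive semidefinite only in expectation. The determinant pays for the curvature $h$.

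\begin{lemma}\label{lem:step}
Take a step from a regular state, with a random record satisfying \eqref{eq:bounded}. Let $g=\E\hat g$ and $H=\E\hat H$, and assume $H\succeq0$. Then the new state is admissible, and for every $x$,
\[
\E\,\Phi'(x)-\Phi(x)\le\alpha\rho\Big(\ip{g,z}+|Hz|-4\tr H+\kappa\,\E|\hat g|^2\Big)\,.
\]
\end{lemma}

\begin{proof}
In the variable $u=y+v$ we have $D'=m+|u|^2+(u-v)^\top Q(u-v)$. Its minimizer is $u=(I+Q)^{-1}Qv$, while the new center is at $u=v-(I+Q)^{-1}b$. Therefore
\[
m'-m=v^\top Qv-v^\top Q(I+Q)^{-1}Qv\,,\qquad|v'|^2=(v-b)^\top(I+Q)^{-1}(v-b)\,.
\]
By \eqref{eq:small} we have $\|(I+Q)^{-1}\|\le2$, and so
\begin{equation}\label{eq:m}
m'-m\ge v^\top Qv-2\|Q\|^2\,,\qquad|m'-m|\le2\|Q\|\,.
\end{equation}
We obtain $|m'|\le3/4$, $|v'|^2\le2(9/8)^2\le4$ and $\|M'\|\le2\|M\|$. The new state is admissible.

We bound the change in each of the four terms of $\Phi$.

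\paragraph{The affine term.} By \eqref{eq:step},
\[
|y'|^2=(x-\mu')^\top M'(x-\mu')=y^\top(I+Q)y+2\ip{b,y}+b^\top(I+Q)^{-1}b\,.
\]
The term $y^\top Qy$ cancels with the change in $D$. Hence $\frac12(|y|^2-D)$ increases by at most $\ip{b,y}+|b|^2$. The expectation of $\ip{b,y}$ is $\alpha\rho\ip{g,z}$.

\paragraph{The square root.} By concavity, the increase is at most $2y^\top Qy/\sqrt{1+D(x)}$. Since the state is regular,
\[
|y|^2\le(|u|+1)^2\le3\big(|u|^2+\tfrac12\big)\le4\big(1+D(x)\big)\,.
\]
The expected increase is thus at most $\frac\alpha2|Hy|\,|y|/\sqrt{1+D(x)}\le\alpha\rho|Hz|$.

\paragraph{The term in $m_-$.} The function $s\mapsto s_-^2$ has derivative $-2s_-$, which is $2$-Lipschitz. By \eqref{eq:m} and $m_-\le1/2$,
\[
(m'_-)^2-m_-^2\le-2m_-(m'-m)+(m'-m)^2\le-2m_-\,v^\top Qv+6\|Q\|^2\,.
\]
Since $\E Q\succeq0$, the expected increase of $40m_-^2$ is at most $240\,\E\|Q\|^2\le15\,\E|b|^2$.

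\paragraph{The determinant.} We have $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $16\rho\le1$. Hence
\[
-16\rho\log\det(I+Q)\le-16\rho\tr Q+\|Q\|_F^2\,,
\]
and the expectation of the right side is at most $-4\alpha\rho\tr H+\E|b|^2$.

\medskip
The second-order terms add up to at most $17\,\E|b|^2=\alpha\rho\kappa\,\E|\hat g|^2$, which proves the lemma.
\end{proof}

\subsection{Restarts and cuts}
Fix a comparator $x^*\in\cK$. Let $\mathcal X$ consist of the $2d$ points $(1-\frac1T)x^*\pm\frac1Te_j$, where $e_1,\dots,e_d$ is the standard basis. They belong to $\cK$, and by convexity
\begin{equation}\label{eq:comparator}
f_t(x)\le f_t(x^*)+\tfrac1T\qquad\text{for all }x\in\mathcal X\,.
\end{equation}
Let $\bar\Psi$ and $\bar\Phi$ be the averages of $\Psi$ and $\Phi$ over $\mathcal X$. They are used only in the analysis.

\begin{lemma}\label{lem:restart}
The initial state has $\bar\Phi\le0.1$. Every admissible state has $\bar\Phi\ge-0.2$. Every admissible state that is not regular has $\bar\Phi\ge0.1$. In particular a restart never increases $\bar\Phi$.
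\end{lemma}

\begin{proof}
In the initial state, $\Phi(x)=4(\sqrt{1+\rho^2|x|^2}-1)\le2\rho^2d^2\le0.1$ for $x\in\cK$.

Now take an admissible state. Since
\[
\log\frac{2(3dT)^2}{\rho^2}\le\log(18\cdot4000^2)+4\log(dT)+2\log\Lambda\le20+6(\Lambda-1)\le20\Lambda\,,
\]
we have $16\rho\log\det(M/\rho^2)\le320\rho d\Lambda\le0.1$. It remains to show that $\bar\Psi\ge-0.1$ always, and that $\bar\Psi\ge0.2$ if the state is not regular.

With $u=y+v$ we can write
\begin{equation}\label{eq:Psi}
\Psi(x)=\tfrac12|v|^2-\ip{u,v}-\tfrac m2+4\sqrt{1+m+|u|^2}-4+40m_-^2\,.
\end{equation}
By Cauchy--Schwarz,
\[
4\sqrt{1+m+|u|^2}\ge|u||v|+\sqrt{16-|v|^2}\,\sqrt{1+m}\,.
\]
Admissibility gives $\sqrt{16-|v|^2}\ge4-|v|^2/7$ and $\sqrt{1+m}\le1.4$. Therefore
\[
\Psi(x)\ge0.3\,|v|^2+k(m)\,,\qquad\text{where}\quad k(m)=4\big(\sqrt{1+m}-1\big)-\tfrac m2+40m_-^2\,.
\]
For $0\le m\le3/4$ we have $\sqrt{1+m}-1\ge m/2.4$, so $k(m)\ge m$. For $m<0$ we have $\sqrt{1+m}\ge1+m$, so $k(m)\ge40m^2-4|m|\ge-0.1$. This proves $\bar\Psi\ge-0.1$. There are three ways for regularity to fail.

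\paragraph{Case 1: $|v|>1$.} Then $\Psi(x)\ge0.3-0.1=0.2$ for every $x$.

\paragraph{Case 2: $|m|>1/2$.} The two bounds on $k$ give $\Psi(x)\ge1/2$ for every $x$.

\paragraph{Case 3: $\|M\|>(3dT)^2$.} By \eqref{eq:Psi} and admissibility, $\Psi(x)\ge2|u|-5$. The vectors $u$ of the two points of $\mathcal X$ with index $j$ differ by $\frac2TM^{1/2}e_j$. Hence the average of $|u|$ over $\mathcal X$ is at least
\[
\frac1{dT}\sum_{j=1}^d|M^{1/2}e_j|\ge\frac{\|M\|^{1/2}}{dT}>3\,,
\]
and $\bar\Psi\ge1$.
\end{proof}

\begin{lemma}\label{lem:cut}
Each cut decreases $\bar\Phi$ by at least $\alpha\rho$. In particular the inner loop of Algorithm \ref{alg:full} terminates.
\end{lemma}

\begin{proof}
The state before any update is regular. The record $(a,a)$ satisfies \eqref{eq:bounded}, and $\hat H=aa^\top\succeq0$. For $x\in\cK$ we have $\ip{a,z}\le1$, so Lemma \ref{lem:step} gives
\[
\Phi'(x)-\Phi(x)\le\alpha\rho\big(\ip{a,z}+|\ip{a,z}|-4+\kappa\big)\le-\alpha\rho\,.
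\]
By Lemma \ref{lem:restart}, a subsequent restart does not increase $\bar\Phi$, and $\bar\Phi$ is bounded below.
\end{proof}

\subsection{Proof summary}\label{sec:summary}
Consider the step that follows a block. By \eqref{eq:unbiased} and Lemma \ref{lem:ball}(b) we may apply Lemma \ref{lem:step}. Using Lemma \ref{lem:ball}(c) and then \eqref{eq:pays}, we get for every $x\in\cK$, with local coordinates $z$,
\[
\frac{\E\,\Phi'(x)-\Phi(x)}{\alpha\rho}\le\phi(z)-\E\phi(V)-2h+\kappa\,\E|\hat g|^2\le\phi(z)-L-\frac h2+\frac1w\,.
\]
Here $w\phi(z)$ is the total loss of $x$ in the block, and $wL$ is the expected total loss of the player. The increment of $\Phi(x)$ in such a step is bounded, since the state is regular and $\mu\in\cK$.

Multiply by $w$, average over $x\in\mathcal X$, and sum over the blocks. Cuts and restarts do not increase $\bar\Phi$, which starts below $0.1$ and ends above $-0.2$. The increments of $\bar\Phi$ in the steps that follow blocks therefore sum to at least $-0.3$. Since $0.3/(\alpha\rho)\le6\Gamma$, and in view of \eqref{eq:comparator}, we obtain
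\begin{equation}\label{eq:master}
R_T\le6\Gamma w+1+\E\sum_{\text{blocks}}\Big(1-\frac{wh}2\Big)\,.
\end{equation}
As $h\ge0$, this gives $R_T\le6\Gamma w+n+1$. Each block has at most one switch at its start and one inside it. Theorem \ref{thm:general} is proved.

It remains to choose $n$. Under a budget $S$, take $n=\min(\lfloor S/2\rfloor,\lceil\sqrt{\Gamma T}\rceil)$. Since $w\le2T/n$, we get
\begin{equation}\label{eq:budget}
R_T=O\big(\Gamma T/S+\sqrt{\Gamma T}\big)\,.
\end{equation}
With switching costs, take $n=\lceil\sqrt{\Gamma T}\rceil$ if $\Gamma<T$, and otherwise never move. In both cases
\begin{equation}\label{eq:cost}
R_T+\E N_T=O\big(\sqrt{\Gamma T}\big)\,.
\end{equation}
Lemma \ref{lem:block} gives $\Gamma=O(d^3\Lambda^2)$, and Theorem \ref{thm:grad} follows.

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}
Only the block strategy changes.

\subsection{Alice and Bob's block strategy}
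Draw independently $U$, $V$, a uniform time $\tau\in\{1,\dots,w\}$ and a fair bit $\xi$, and set $Z=U$. In rounds $1,\dots,\tau$ Alice plays $U$ and Bob plays $V$, in local coordinates.
\begin{enumerate}
\item If $\xi=1$, both stay until the end of the block, and they record $\hat g=\frac{2d}w\big(\sum_{t=1}^wY_t\big)U$.
\item If $\xi=0$, they record $\hat g=0$. With probability $(1+Y_\tau)/2$ Alice joins Bob at $V$, and otherwise Bob joins Alice at $U$. They stay there in rounds $\tau+1,\dots,w$.
\end{enumerate}

\subsection{Proof}
\begin{lemma}
This strategy satisfies \eqref{eq:bounded}, \eqref{eq:unbiased} and \eqref{eq:pays} with $\kappa=1/(16d^2)$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:bounded} follows from $|\hat g|\le2d$. Let $\Delta_t=\phi_t(U)-\phi_t(V)\in[-1,1]$ and $\Delta=\phi(U)-\phi(V)$. Then $\E[\hat g\mid U,V]=d\,\Delta U$. Since $\E U=0$ and $d\,\E[UU^\top]=I$, Lemma \ref{lem:ball}(a) gives \eqref{eq:unbiased}. Given $U$, $V$ and $\xi=1$, the $Y_t$ are independent, so
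\[
\E|\hat g|^2\le2d^2\Big(\E\Delta^2+\frac1w\Big)\,.
\]
Given $U$, $V$, $\xi=0$ and $\tau=s<t$, the expected loss in round $t$ is
\[
\frac{1+\Delta_s}2\phi_t(V)+\frac{1-\Delta_s}2\phi_t(U)=\frac{\phi_t(U)+\phi_t(V)}2-\frac{\Delta_s\Delta_t}2\,.
\]
In all other cases the loss is $\frac12(\phi_t(U)+\phi_t(V))$. Using $2\sum_{s<t}\Delta_s\Delta_t\ge w^2\Delta^2-w$, we get
\begin{align*}
L&=\E\phi(V)+\frac h{2d}-\frac1{4w^2}\,\E\sum_{s<t}\Delta_s\Delta_t\\
&\le\E\phi(V)+\frac h2-\frac{\E\Delta^2}8+\frac1{8w}\le\E\phi(V)+\frac h2-\kappa\,\E|\hat g|^2+\frac1{4w}\,.
\end{align*}
\end{proof}

Thus Theorem \ref{thm:general} applies with $\Gamma=O(d^4\Lambda^2)$, and Theorem \ref{thm:two} follows from \eqref{eq:budget} and \eqref{eq:cost}.

\section{Extension to Strongly Convex Losses}\label{sec:strong}
For strongly convex losses and full information, \citet{SK21} obtain regret $\tilde O(T/S^2)$ when $S\le\sqrt T$, and hence $\tilde O(T^{1/3})$ with switching costs. Mini-batched gradient descent gives only $\tilde O(\sqrt T)$. The unused curvature term in \eqref{eq:master} lets us reach the exponent $1/3$ from gradients.

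\begin{theorem}
Consider the gradient model. Assume that $\cK$ has Euclidean diameter at most $1$, that $|G_t|\le1$, and that every $f_t$ is $\sigma$-strongly convex for a known $\sigma>0$. There is a strategy with
\[
R_T+\E N_T=O\Big(d^{7/3}\Lambda^{4/3}(T/\sigma)^{1/3}+d^3\Lambda^2\Big)\,.
\]
\end{theorem}

\subsection{Algorithm description}
We run Algorithms \ref{alg:block} and \ref{alg:full}, with blocks that get longer as the ellipsoid gets smaller. Fix an integer $w\ge1$. At the beginning of a block, write the map from local coordinates to the original Euclidean coordinates as $z\mapsto\mu+Az$, and let $r=\|A\|\le1/2$. The block has length $\ell=\lfloor w/r\rfloor$, so that $\ell\ge w/(2r)\ge w$. We run Algorithm \ref{alg:block} for $\ell$ rounds on the rescaled losses and feedback
\[
\phi_t(z)=\frac\ell w\,f_t(\mu+Az)\,,\qquad\gamma_t=\frac\ell w\,A^\top G_t\,.
\]
The last block is padded with zero losses if it extends past $T$.

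\subsection{Proof}
We have $|\gamma_t|\le\ell r/w\le1$, which is the only normalization used in Lemma \ref{lem:block}. So \eqref{eq:bounded}, \eqref{eq:unbiased} and \eqref{eq:pays} hold with $\kappa=1/(8d)$ and $\phi=\frac1\ell\sum_t\phi_t$, the additive term being $1/\ell\le1/w$. As before, $w\phi(z)$ and $wL$ are the total losses of the comparator and of the player in the block. The length of a block is determined before it starts, and there are at most $T$ blocks. The derivation of \eqref{eq:master} therefore applies unchanged. Adding two switches per block, we get
\[
R_T+\E N_T\le6\Gamma w+1+\E\sum_{\text{blocks}}\Big(3-\frac{wh}2\Big)\,.
\]
A padded block contributes at most $3$. In any other block, let $s$ be a subgradient of $\phi$ at $0$. Strong convexity and $\E[VV^\top]=I/(d+2)$ give
\[
wh=w\,\E\ip{\nabla\phi(V)-s,V}\ge\ell\sigma\,\E|AV|^2\ge\frac{\ell\sigma r^2}{3d}\,.
\]
Since $3\le6r\ell/w$, such a block contributes at most
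\[
\ell\Big(\frac{6r}w-\frac{\sigma r^2}{6d}\Big)\le\frac{54\,d\,\ell}{\sigma w^2}\,.
\]
These lengths sum to at most $T$, so
\[
R_T+\E N_T\le6\Gamma w+\frac{54\,dT}{\sigma w^2}+4\,.
\]
As $\Gamma=O(d^3\Lambda^2)$, the choice $w=\big\lceil(T/(\sigma d^2\Lambda^2))^{1/3}\big\rceil$ proves the theorem.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2010)]{ADX10}
A.~Agarwal, O.~Dekel, and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In \emph{COLT}, 2010.

\bibitem[Agarwal et~al.(2024)]{AKST24}
N.~Agarwal, S.~Kale, K.~Singh, and A.~Thakurta. Improved differentially private and lazy online convex optimization: Lower regret without smoothness requirements. In \emph{ICML}, 2024.

\bibitem[Anava et~al.(2015)]{AHM15}
O.~Anava, E.~Hazan, and S.~Mannor. Online learning for adversaries with memory: Price of past mistakes. In \emph{NIPS}, 2015.

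\bibitem[Arora et~al.(2019)]{AMM19}
R.~Arora, T.~V. Marinov, and M.~Mohri. Bandits with feedback graphs and switching costs. In \emph{NeurIPS}, 2019.

\bibitem[Bubeck et~al.(2017)]{BLE17}
S.~Bubeck, Y.~T. Lee, and R.~Eldan. Kernel-based methods for bandit convex optimization. In \emph{STOC}, 2017.

\bibitem[Bubeck et~al.(2020)]{BLPS20}
S.~Bubeck, Y.~Li, Y.~Peres, and M.~Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. In \emph{COLT}, 2020.

\bibitem[Cesa-Bianchi et~al.(2026)]{CCCEFK26}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, E.~Esposito, F.~Fusco, and T.~Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. \emph{arXiv:2606.03851}, 2026.

\bibitem[Chen et~al.(2020)]{CYLK20}
L.~Chen, Q.~Yu, H.~Lawrence, and A.~Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In \emph{NeurIPS}, 2020.

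\bibitem[Dekel et~al.(2014)]{DDKP14}
O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.

\bibitem[Dong and Tan(2024)]{DT24}
Y.~Dong and V.~Y.~F. Tan. Adversarial combinatorial bandits with switching costs. \emph{arXiv:2404.01883}, 2024.

\bibitem[Flaxman et~al.(2005)]{FKM05}
A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[Fokkema et~al.(2024)]{FHLM24}
H.~Fokkema, D.~van~der Hoeven, T.~Lattimore, and J.~J. Mayo. Online Newton method for bandit convex optimisation. In \emph{COLT}, 2024.

\bibitem[Gan(2026)]{Gan26}
C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. \emph{arXiv:2611.29438}, 2026.

\bibitem[Geulen et~al.(2010)]{GVW10}
S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{COLT}, 2010.

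\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Huh and Rusmevichientong(2009)]{HR09}
W.~T. Huh and P.~Rusmevichientong. A nonparametric asymptotic analysis of inventory planning with censored demand. \emph{Mathematics of Operations Research}, 34(1), 2009.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Kanade et~al.(2012)]{KLR12}
V.~Kanade, Z.~Liu, and B.~Radunovi\'c. Distributed non-stochastic experts. In \emph{NIPS}, 2012.

\bibitem[Lattimore and Gy\"orgy(2023)]{LG23}
T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex optimisation. In \emph{COLT}, 2023.

\bibitem[Mhaisen and Iosifidis(2026)]{MI26}
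N.~Mhaisen and G.~Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. \emph{arXiv:2609.30556}, 2026.

\bibitem[Sherman and Koren(2021)]{SK21}
U.~Sherman and T.~Koren. Lazy OCO: Online convex optimization on a switching budget. In \emph{COLT}, 2021.

\bibitem[Suggala et~al.(2021)]{SRN21}
A.~S. Suggala, P.~Ravikumar, and P.~Netrapalli. Efficient bandit convex optimization: Beyond linear losses. In \emph{COLT}, 2021.

\bibitem[Woodworth and Srebro(2017)]{WS17}
B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. \emph{arXiv preprint}, 2017.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
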